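# Strong-Minimax Inversion in Linear Models with an Arbitrary Square Nuisance Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown vector $\theta\in\mathbb R^p$ is to be recovered from $y=B\theta+\epsilon\xi$ and $Z=B+\sigma\Xi$, where $B$ is an unknown $p\times p$ matrix and $\xi$, $\Xi$ are standard white Gaussian noises. We construct an explicit estimate, free of tuning parameters, whose mean square risk never exceeds the Cramér–Rao bound $(\epsilon^2+\sigma^2\|\theta\|^2)\|B^{-1}\|_F^2$. This inequality has constant $1$ and no remainder term, and it holds for all dimensions, matrices, vectors and noise levels. The estimate is thus exactly minimax for the risk normalized by this bound. We also show that over the class $\sigma^2\|B^{-1}\|_F^2\le t$ the minimax relative risk tends to $\min(t,1)$ as $p\to\infty$, and that the same estimate attains this value for all $t$ simultaneously.

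**Keywords:** noisy operator, strong-minimax estimation, Cramér–Rao bound, Tikhonov regularization, weak instruments.

**2000 Mathematics Subject Classification:** Primary 62C20; secondary 62J05, 62J07.

## 1. INTRODUCTION

We study estimation of an unknown vector $\theta\in\mathbb R^p$ from the observations

$$
y=B\theta+\epsilon\xi,\qquad Z=B+\sigma\Xi. \tag{1}
$$

Here $B$ is an unknown real $p\times p$ nuisance matrix, and the entries of the vector $\xi$ and of the matrix $\Xi$ are independent standard Gaussian variables. The noise levels $\epsilon,\sigma>0$ are known, although our estimate uses only $\sigma$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

The plug-in estimate $Z^{-1}y$ has infinite mean square risk. Its linearization $\theta+B^{-1}(\epsilon\xi-\sigma\Xi\theta)$ has the risk

$$
\mathrm{CR}(B,\theta)=(\epsilon^2+\sigma^2\|\theta\|^2)\,\|B^{-1}\|_F^2, \tag{2}
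$$

which is the Cramér–Rao bound in Model (1). The linearization is justified only when $\sigma B^{-1}\Xi$ is small. It breaks down in the situation typical for ill-posed problems, where $p$ is large and $B$ has small singular values. Our main goal is to show that (2) can nevertheless be guaranteed without any conditions.

Model (1) appears, for instance, in *inverse problems with a noisy operator*. When the singular vectors of the operator are unknown, the problem cannot be diagonalized, and the Galerkin method leads to a full noisy square matrix. Another example is *instrumental variables regression* with as many instruments as regressors. There (2) is the classical asymptotic variance, and small singular values of $B$ correspond to weak instruments. We return to both examples in Section 2.5.

For diagonal $B$ the problem has been studied in [2], [9], [11]. Our starting point is the paper of Golubev and Zimolo [9], who introduced *strong-minimax* estimators of $1/\mu$ based on $z=\mu+\sigma\xi$, $\mu>0$. Such estimators yield the bound (2) for $p=1$, and their existence was checked in [9] numerically.

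For non-diagonal operators, optimal rates of convergence were obtained in [5], [10], [3]. Spokoiny [13] proved finite-sample bounds with a sharp leading term, allowing also rectangular matrices and non-Gaussian errors. These bounds contain remainder terms, concern the loss on an event of high probability, and require small noise in the operator. For related results on instrumental variables see [14]. Shrinkage of $Z^{-1}$ was studied in [6], and ridge estimates optimal under a Gaussian prior on $B$ in [12]. In econometrics, Fuller's estimator [7] has finite moments and is justified by asymptotic expansions, whereas the unbiased estimator of [1] has infinite variance. To our knowledge, no estimate with risk bounded by (2) was previously known for any $p\ge2$.

Theorem 1 provides such an estimate for all $p$, and its proof needs no computer. Theorem 2 shows that in high dimension the bound cannot be improved at any noise level, up to the threshold $\sigma\|B^{-1}\|_F=1$ where nontrivial estimation becomes impossible. Rectangular matrices and non-Gaussian noise are not considered here.

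## 2. MAIN RESULTS

### 2.1. Strong-Minimax Matrix Inversion

We first recall the standard sense in which (2) is a lower bound for all estimates, biased or not.

**Lemma 1.** *Let $\epsilon=\delta\epsilon_\circ$, $\sigma=\delta\sigma_\circ$, and let $\mathcal U$ be a nonempty open set of pairs $(B,\theta)$ with $\det B\ne0$. Then*

$$
\liminf_{\delta\to0}\ \inf_{\tilde\theta}\ \sup_{(B,\theta)\in\mathcal U}\frac{\mathbf E\|\tilde\theta-\theta\|^2}{\mathrm{CR}(B,\theta)}\ge1 .
$$

*Proof.* The parameter $v=(B\theta/\epsilon_\circ,B/\sigma_\circ)$ is observed in white noise of level $\delta$. Write $\theta=g(v)$. Since $d\theta=B^{-1}[d(B\theta)-(dB)\theta]$, we have $\delta^2\|g'(v)\|_F^2=\mathrm{CR}(B,\theta)$. Let $\pi$ be a smooth prior density with finite Fisher information, supported near a point $v_\circ$ corresponding to a pair in $\mathcal U$, and put $J=g'(v_\circ)$. The multivariate Van Trees inequality [8] gives

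$$
\int\mathbf E\|\tilde\theta-\theta\|^2\pi\,dv\ \ge\ \frac{\big[\int\operatorname{tr}(g'(v)J^\top)\,\pi\,dv\big]^2}{\delta^{-2}\|J\|_F^2+\int\|J\nabla\pi\|^2/\pi\,dv}.
$$

Let $\delta\to0$ and then shrink the support of $\pi$ to $v_\circ$. □

For an estimate of the form $R(Z)y$ the risk equals $\mathbf E\|R(Z)B\theta-\theta\|^2+\epsilon^2\mathbf E\|R(Z)\|_F^2$. Comparing this with (2), we arrive at a matrix version of Definition 1 in [9].

**Definition 1.** An estimator $R(Z)$ of $B^{-1}$ is called *strong-minimax* if for all invertible $B$ and all $\theta$

$$
\mathbf E\|R(Z)B\theta-\theta\|^2\le\sigma^2\|B^{-1}\|_F^2\|\theta\|^2,\qquad \mathbf E\|R(Z)\|_F^2\le\|B^{-1}\|_F^2 .
$$

Let $w$ be a standard Gaussian vector in $\mathbb R^p$ independent of the data, and let $\mathbf E_w$ denote the expectation over $w$ only. We propose the non-randomized estimator

$$
R(Z)=\mathbf E_w\,\frac{Z^{-1}ww^\top}{1+\sigma^2\|Z^{-1}w\|^2}. \tag{3}
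$$

It has a simple heuristic motivation. The error of $Z^{-1}B\theta$ equals $-\sigma Z^{-1}\Xi\theta$, which suggests shrinking $Z^{-1}$ by the factor $1/(1+\sigma^2\|Z^{-1}\|_F^2)$. In (3) the Frobenius norm is replaced by its random counterpart $\|Z^{-1}w\|$. The vector $\sigma w$ then acts as an additional column of $Z$ containing pure noise, and the resulting rotation invariance makes the risk tractable.

Substituting $1/v=\int_0^\infty e^{-\tau v}d\tau$ in (3) and integrating over $w$, we get

$$
R(Z)=\int_0^\infty\frac{e^{-\tau}\,|\det Z|}{\det^{1/2}(Z^\top Z+2\tau\sigma^2I)}\,(Z^\top Z+2\tau\sigma^2I)^{-1}Z^\top\,d\tau . \tag{4}
$$

So $R(Z)$ is a weighted mixture of Tikhonov regularizations. It can be computed from one singular value decomposition and $p$ univariate integrals.

**Theorem 1.** *The estimator (3) is strong-minimax for every $p\ge1$. Moreover, for all $B,\theta,\epsilon,\sigma$ the estimate $\hat\theta=R(Z)y$ satisfies*

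$$
\mathbf E\|\hat\theta-\theta\|^2\le(\epsilon^2+\sigma^2\|\theta\|^2)\min\big\{\|B^{-1}\|_F^2,\ \sigma^{-2}\big\}, \tag{5}
$$

*where $\|B^{-1}\|_F=\infty$ for singular $B$. Consequently, for all $p,\epsilon,\sigma$,*

$$
\inf_{\tilde\theta}\ \sup_{\det B\ne0,\ \theta}\frac{\mathbf E\|\tilde\theta-\theta\|^2}{\mathrm{CR}(B,\theta)}=\sup_{\det B\ne0,\ \theta}\frac{\mathbf E\|\hat\theta-\theta\|^2}{\mathrm{CR}(B,\theta)}=1. \tag{6}
$$

The proof occupies the next two sections. In Section 2.2 we derive an exact formula for the risk. It contains the desired main term, an excess term, and a gain due to averaging over $w$. In Section 2.3 we show that the gain always covers the excess.

### 2.2. Risk Decomposition

In this section and in Lemmas 3 and 4 we assume that $\sigma=1$ and $B=\operatorname{diag}(b_1,\dots,b_p)$ with $b_k>0$. The expectation $\mathbf E$ includes $w$. We study

$$
r_1=\mathbf E\|RBe_1-e_1\|^2,
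$$

where $R=R(Z)$ and $e_1$ is the first coordinate vector. Denote for brevity $\mu=b_1$, $x=Z^{-1}w$, and

$$
U=\frac{x_1^2}{1+\|x\|^2},\qquad V=\frac1{1+\|x\|^2},\qquad Y=\frac{x_1}{1+\|x\|^2}.
$$

The first row of $R$ is $\mathbf E_wYw^\top$. Hence, for fixed $Z$, the variable $(Rw)_1$ is the orthogonal projection of $Y$ onto the linear functions of $w$. The gain due to averaging is

$$
N=\mathbf E[Y-(Rw)_1]^2=\mathbf EY^2-\mathbf E\|R^\top e_1\|^2 .
$$

By (4), $R(Z^\top)=R(Z)^\top$. Since $Z^\top$ and $Z$ have the same law, $\mathbf E\|Re_1\|^2=\mathbf E\|R^\top e_1\|^2$. Therefore

$$
r_1=1-2\mu\,\mathbf EYw_1+\mu^2\mathbf EY^2-\mu^2N. \tag{7}
$$

Let $z$ be the first column of $Z$, and write

$$
Z=(z,Z_2),\qquad Z_2=\begin{pmatrix}\rho^\top\\ D\end{pmatrix},\qquad (z,w)=\begin{pmatrix}z_1\ \ w_1\\ \Gamma\end{pmatrix}.
$$

Here $D$ is a square matrix of order $p-1$, while $\rho\in\mathbb R^{p-1}$ and the $(p-1)\times2$ matrix $\Gamma$ are standard Gaussian. Put

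$$
H=I_2+\Gamma^\top(DD^\top)^{-1}\Gamma,\qquad \mu^2H^{-1}=\begin{pmatrix}\ell&m\\ m&\lambda\end{pmatrix},\qquad \Delta=\ell\lambda-m^2. \tag{8}
$$

For $p=1$ we set $H=I_2$. Notice that $\ell$, $\lambda$, $|m|$ do not exceed $\mu^2$.

**Lemma 2.** *We have $r_1\le1$,*

$$
\mathbf E\frac{\|x\|^2}{1+\|x\|^2}\le\sum_{k=1}^pb_k^{-2}, \tag{9}
$$

*and*

$$
r_1=\mathbf E\Big(1-\frac1{H_{22}}\Big)+\frac1{\mu^2}+\frac1{\mu^2}\bigg\{\mathbf E\,e^{-\ell/2}\Big(\frac\lambda2-1-\frac{m^2}{\ell}\Big)-\mu^4N\bigg\}. \tag{10}
$$

*Proof.* We begin with two consequences of rotation invariance. The vector $(x_1,-1,x_2,\dots,x_p)/\sqrt{1+\|x\|^2}$ is the unit null vector of the matrix $(z,w,Z_2)$, unique up to sign, and $-Y$ is the product of its first two coordinates. Replace $(z,w)$ by $(z\cos\phi+w\sin\phi,\ w\cos\phi-z\sin\phi)$. The two coordinates undergo the same rotation, so $Y$ becomes $Y\cos2\phi+(U-V)\sin\phi\cos\phi$. In law, this replacement only changes the means of the two columns to $\mu e_1\cos\phi$ and $-\mu e_1\sin\phi$. Differentiating the expectation at $\phi=0$ in these two ways, we get

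$$
\mu\,\mathbf EYw_1=\mathbf EV-\mathbf EU. \tag{11}
$$

Next, $H$ has the same law as $O^\top HO$ for any plane rotation $O$. Differentiating $\mathbf E\,mf(\ell)$ with respect to the angle, we obtain for any $f\in C^1[0,\mu^2]$

$$
\mathbf E\big[(\lambda-\ell)f(\ell)+2m^2f'(\ell)\big]=0. \tag{12}
$$

Now we compute the moments in (7) and (11). Let $\eta=(z_1,w_1)^\top-\Gamma^\top D^{-\top}\rho$. The last $p-1$ equations of the system $Zx=w$ give $(x_2,\dots,x_p)^\top=-D^{-1}\Gamma(x_1,-1)^\top$, and then the first one gives $x_1=\eta_2/\eta_1$. Thus

$$
(U,V,Y)=\frac{(\eta_2^2,\ \eta_1^2,\ \eta_1\eta_2)}{Q_H(\eta)},\qquad Q_H(\eta)=H_{11}\eta_2^2-2H_{12}\eta_1\eta_2+H_{22}\eta_1^2 .
$$

Given $(D,\Gamma)$, we have $\eta\sim\mathcal N((\mu,0)^\top,H)$. Hence

$$
\chi_1=\frac{\ell\eta_1+m\eta_2}{\mu\sqrt\ell}\sim\mathcal N(\sqrt\ell,1)\qquad\text{and}\qquad\chi_2=\frac{\sqrt\Delta\,\eta_2}{\mu\sqrt\ell}\sim\mathcal N(0,1)
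$$

are conditionally independent. Since $Q_H(\eta)=\mu^4\|\chi\|^2/\Delta$, we find

$$
\mu^2U=\frac{\ell\chi_2^2}{\|\chi\|^2},\qquad \mu^2V=\frac{(\sqrt\Delta\chi_1-m\chi_2)^2}{\ell\|\chi\|^2},\qquad Y^2=UV.
$$

The variable $\chi_1^2$ is chi-square with $1+2K$ degrees of freedom, where $K$ is Poisson with mean $\ell/2$. Therefore the first two conditional moments of $\chi_2^2/\|\chi\|^2$ are

$$
\mathbf E_K\frac1{2K+2}=\frac{1-e^{-\ell/2}}{\ell}\stackrel{\rm def}{=}\alpha(\ell)\qquad\text{and}\qquad\mathbf E_K\frac3{(2K+2)(2K+4)}=-3\alpha'(\ell).
$$

The terms odd in $\chi_2$ have zero mean. So, using $\alpha+\ell\alpha'=e^{-\ell/2}/2$ and writing $A=\alpha(\ell)(\lambda-2m^2/\ell)$, we get

$$
\begin{aligned}
\mu^2\mathbf EU&=1-\mathbf Ee^{-\ell/2},\\
\mu^2\mathbf EV&=\mathbf E\,\frac{\Delta(1-\alpha)+m^2\alpha}{\ell}=\mathbf E\Big[\frac\Delta\ell-A\Big],\\
\mu^4\mathbf EY^2&=\mathbf E\big[\Delta(\alpha+3\alpha')-3m^2\alpha'\big]=\mathbf E\Big[\frac\Delta\ell-3A+e^{-\ell/2}\Big(\frac\lambda2-\frac{2m^2}\ell\Big)\Big].
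\end{aligned} \tag{13}
$$

The first equation shows that $\mathbf EU\le b_1^{-2}$. Summing the analogous inequalities over all coordinates proves (9).

By (12) with $f=\alpha$, we have $\mathbf EA=1-\mathbf Ee^{-\ell/2}(1+m^2/\ell)$. Hence

$$
\mu^2\mathbf EV=\mathbf E\Big[\frac\Delta\ell-1+e^{-\ell/2}\Big(1+\frac{m^2}\ell\Big)\Big],\qquad
\mu^2\mathbf EY^2=\mathbf EV-2\mathbf EU+\frac{\mathbf E\lambda e^{-\ell/2}}{2\mu^2}. \tag{14}
$$

Substituting (11) and the second of these equations in (7), we arrive at

$$
r_1=1-\mathbf EV+\frac{\mathbf E\lambda e^{-\ell/2}}{2\mu^2}-\mu^2N. \tag{15}
$$

Together with the first equation in (14) and $\Delta/\ell=\mu^2/H_{22}$, this gives (10).

Finally, $e^{-\ell/2}/2\le\alpha\le1/2$, so (13) implies $\mu^2\mathbf EV\ge\mathbf E\lambda\alpha\ge\mathbf E\lambda e^{-\ell/2}/2$. Thus $r_1\le1$ by (15). □

### 2.3. The Gain Due to Averaging

We have to show that the expression in braces in (10) is nonpositive. The gain $N$ cannot be dropped, even for $p=1$. Our next step is to bound it from below in terms of the same matrix $H$. Denote

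$$
q=\frac\ell\lambda,\qquad u=\frac{\Delta}{\ell\lambda}\in(0,1],\qquad s=\sqrt u .
$$

For $\kappa>0$ and $a,\beta>1/2$ define

$$
\Phi(\kappa,s)=\kappa\,\frac{s+3\kappa+3\kappa^2s+\kappa^3(2s^2-1)}{(1+2\kappa s+\kappa^2)^3},\qquad
C(a,\beta)=\frac{4(2a-1)^{7/2}(2\beta-1)^{1/2}}{0.7052\,a^2\beta^2(15a^2-18a+9)}.
$$

**Lemma 3.** *Let $a,\beta>1/2$ be measurable functions of $H$, and let $\kappa=\sqrt{aq/\beta}$. Then*

$$
\mu^4N\ge\mathbf E\,e^{-\ell/2}\Delta^{3/2}C(a,\beta)\Phi^2(\kappa,s).
$$

*Proof.* We now condition on the columns $Z_2$. The vector $\nu=(1,-\rho^\top D^{-1})^\top$ is orthogonal to them. Let $Z_2^+$ be the pseudoinverse of $Z_2$, and put

$$
\zeta=\frac{\langle z,\nu\rangle}{\|\nu\|},\qquad\omega=\frac{\langle w,\nu\rangle}{\|\nu\|},\qquad\gamma=\frac\mu{\|\nu\|},\qquad\tilde H=I_2+(z,w)^\top(Z_2^+)^\top Z_2^+(z,w).
$$

Let $\mathcal F$ be the $\sigma$-field generated by $Z_2$ and by the projections of $z$ and $w$ onto $\nu^\perp$. Then $\gamma$ and $\tilde H$ are $\mathcal F$-measurable. Given $\mathcal F$, the variables $\zeta\sim\mathcal N(\gamma,1)$ and $\omega\sim\mathcal N(0,1)$ are independent. The system $Zx=w$ gives $x_1=\omega/\zeta$ and $(x_2,\dots,x_p)^\top=-Z_2^+(z,w)(x_1,-1)^\top$. Hence

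$$
Y=\zeta\omega/Q_{\tilde H}(\zeta,\omega).
$$

The laws of $\tilde H$ and $H$ are related as follows: for any measurable $f\ge0$,

$$
\mathbf E\,\gamma^2e^{-\gamma^2/2}f(\tilde H)=\mathbf E\sqrt\Delta\,e^{-\ell/2}f(H). \tag{16}
$$

To see this, we evaluate in two ways the quantity

$$
\mu^2\,\mathbf E\,f(H)\exp\Big\{-\tfrac12\big\|\Gamma^\top D^{-\top}\rho-(\mu,0)^\top\big\|^2\Big\}.
$$

Given $(D,\Gamma)$, the vector $\Gamma^\top D^{-\top}\rho$ is $\mathcal N(0,H-I_2)$. So the exponential has conditional mean $(\det H)^{-1/2}e^{-\ell/2}$, and we get the right-hand side of (16).

On the other hand, fix $(D,\rho)$. The equation $(z_1,w_1)^\top=\Gamma^\top D^{-\top}\rho$ parametrizes the set $\{z,w\in\nu^\perp\}$ by $\Gamma$, with the surface element $\|\nu\|^2d\Gamma$. On this set $Z_2^+(z,w)=D^{-1}\Gamma$, and thus $\tilde H=H$. The expectation over $\Gamma$ is therefore $2\pi\|\nu\|^{-2}$ times the surface integral of $f(\tilde H)$ against the Gaussian density of $(z,w)$. It equals $\|\nu\|^{-2}e^{-\gamma^2/2}\mathbf E[f(\tilde H)\mid Z_2]$, and we get the left-hand side of (16).

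Next we bound the conditional gain with the help of a test function. Until the last step of the proof, $a,\beta,\kappa,s$ are evaluated at $\tilde H$. Let

$$
\psi(\zeta,\omega)=(1+\tanh\gamma\zeta)\,\zeta\omega(3-a\omega^2)\,e^{-(a\omega^2+\beta\zeta^2)/2}.
$$

Then $\int\psi\,d\omega=\int\omega\psi\,d\omega=0$. Given $\mathcal F$, the variable $(Rw)_1$ has the form $c_0(\zeta)+c_1(\zeta)\omega$ with bounded coefficients. Hence, by the Cauchy–Schwarz inequality,

$$
\mathbf E\big\{[Y-(Rw)_1]^2\mid\mathcal F\big\}\ge\frac{I_1^2}{I_2},\qquad I_1=\iint Y\psi\,d\zeta\,d\omega,\quad I_2=\iint\frac{\psi^2\,d\zeta\,d\omega}{\varphi(\zeta-\gamma)\varphi(\omega)}, \tag{17}
$$

where $\varphi$ is the standard Gaussian density.

In $I_1$ the term with $\tanh\gamma\zeta$ vanishes by the symmetry $(\zeta,\omega)\to(-\zeta,-\omega)$. Put $\sqrt a\,\omega=r\cos\phi$, $\sqrt\beta\,\zeta=r\sin\phi$, $v=\cot\phi$, and $\varrho=\tilde H_{12}/(\tilde H_{11}\tilde H_{22})^{1/2}$. Since $q=\tilde H_{22}/\tilde H_{11}$ and $\varrho^2+s^2=1$, we have

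$$
Y=\frac{v}{\sqrt{\det\tilde H}}\cdot\frac{\kappa s}{(v-\kappa\varrho)^2+\kappa^2s^2}.
$$

Integrating over $r$, we obtain

$$
I_1=\frac{4}{a\beta\sqrt{\det\tilde H}}\int_{-\infty}^\infty\frac{\kappa s}{(v-\kappa\varrho)^2+\kappa^2s^2}\cdot\frac{3v^2-v^4}{(1+v^2)^3}\,dv=\frac{4\pi\,\Phi(\kappa,s)}{a\beta\sqrt{\det\tilde H}}. \tag{18}
$$

The last equality is Poisson's formula. Indeed, $G(\mathsf z)=\mathsf z/(1+\mathsf z)^3$ is bounded and holomorphic in the right half-plane, the second factor in the integrand is $\operatorname{Re}G(iv)$, and $\Phi(\kappa,s)=\operatorname{Re}G(\kappa s+i\kappa\varrho)$.

Symmetrizing in $\zeta$, we find

$$
I_2=2\pi e^{\gamma^2/2}\int\omega^2(3-a\omega^2)^2e^{-(2a-1)\omega^2/2}d\omega\int\frac{\zeta^2e^{-(2\beta-1)\zeta^2/2}}{\cosh\gamma\zeta}\,d\zeta .
$$

The first integral equals $\sqrt{2\pi}\,(15a^2-18a+9)(2a-1)^{-7/2}$. To bound the second one, notice that the product formula for $\cosh$ gives $1/\cosh v=\mathbf Ee^{-Tv^2/2}$, where $T>0$ is a sum of independent exponential variables. Thus, for a standard Gaussian $\xi_0$ and any $c$,

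$$
\mathbf E\frac{c^2\xi_0^2}{\cosh c\xi_0}=\mathbf E\frac{c^2}{(1+c^2T)^{3/2}}\le\frac2{3\sqrt3}\,\mathbf E\frac1T=\frac2{3\sqrt3}\int_0^\infty\frac{v\,dv}{\cosh v}<0.7052,
$$

because the last integral is twice Catalan's constant $0.915965\ldots$ Consequently,

$$
I_2\le4\pi^2\,\frac{e^{\gamma^2/2}}{\gamma^2}\cdot\frac{0.7052\,(15a^2-18a+9)}{(2a-1)^{7/2}(2\beta-1)^{1/2}}. \tag{19}
$$

Combining (17)–(19), we get $N\ge\mathbf E\,\gamma^2e^{-\gamma^2/2}C(a,\beta)\Phi^2(\kappa,s)/\det\tilde H$. It remains to apply (16) and $\det H=\mu^4/\Delta$. □

The excess in (10) and the gain in Lemma 3 can be compared pointwise after adding a term whose mean is zero by (12). This comparison is elementary.

**Lemma 4.** *Let $F(\ell)=\dfrac1{2\ell+1}-\dfrac1{20}$. There are measurable functions $a(q),\beta(q)>1/2$ such that for all $\ell,\lambda>0$ and $m^2<\ell\lambda$*

$$
\frac\lambda2-1-\frac{m^2}\ell-(\lambda-\ell)F(\ell)+m^2[F(\ell)-2F'(\ell)]\ \le\ \Delta^{3/2}C(a,\beta)\Phi^2(\kappa,s). \tag{20}
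$$

*Proof.* Denote the two sides of (20) by $\mathcal L$ and $\mathcal R$. Since $m^2=\ell\lambda(1-u)$, we have

$$
\mathcal L=\lambda[uh-(1-u)g]-c,
$$

where, with $L=2\ell+1$,

$$
h=\frac12-F=\frac{11}{20}-\frac1L,\qquad g=\frac2{L^2}-\frac1{2L}+\frac{L-3}{40},\qquad c=1-\ell F=\frac1{2L}+\frac{L+19}{40}.
$$

These functions satisfy

$$
c\ge0.698,\qquad g\ge0.024,\qquad h\le\min\big\{\sqrt\ell/4,\ \ 0.217\,\ell,\ \ 0.32\,\ell-0.09\big\}. \tag{21}
$$

The bound for $c$ is the inequality of arithmetic and geometric means. The last bound for $h$ is the tangent to this concave function at $\ell=3/4$. The other three bounds follow, in order, from

$$
\begin{aligned}
40L^2(g-0.024)&=L^3-3.96L^2-20L+80\ge(L-4.22)^2(L+4.48),\\
20L(\sqrt\ell/4-h)&=10\ell^{3/2}-22\ell+5\sqrt\ell+9\ge10(\sqrt\ell-1.345)^2(\sqrt\ell+0.49),\\
L(0.217\ell-h)&=0.434\ell^2-0.883\ell+0.45>0 .
\end{aligned}
$$

Next we show that

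$$
\frac{(1+\kappa)^3}{\kappa}\,\Phi(\kappa,s)\ge\begin{cases}1,&1/4\le\kappa\le1,\\ \sqrt s,&1\le\kappa\le\sqrt2.\end{cases} \tag{22}
$$

Put $d=1-s$, $\tau=\kappa/(1+\kappa)$, and $k=2\tau(1-\tau)\le1/2$. The left-hand side of (22) equals

$$
\frac{1-(1-3\tau+6\tau^2)d+2\tau^3d^2}{(1-kd)^3}=1+d\,\frac{(1-d)P_0+dP_1+k^3d^2}{(1-kd)^3},
$$

where $P_0=9\tau-12\tau^2-1$ and $P_1=(1-2\tau)(6\tau^3-10\tau^2+7\tau-1)$. Here $P_0$ is concave, and the cubic factor of $P_1$ is increasing and positive at $\tau=1/5$. For $1/5\le\tau\le1/2$ both $P_0$ and $P_1$ are nonnegative, which proves the first case. For $1/2\le\tau\le2-\sqrt2$ we have $P_0\ge0.15$, $P_1\ge-0.151$, and $k^3\ge0.114$. The last numerator is then at least $0.15-0.301d+0.114d^2\ge-0.037$, and the denominator is at least $1/8$. So the whole expression is at least $1-d/2\ge\sqrt s$, which proves the second case.

We will also use the values

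$$
C(3/2,3/4)>2.276,\qquad C(2,3/4)>2.526,\qquad C(3,2/3)>2.542,
$$

and Young's inequality in the form

$$
X-c_\circ\le\frac{(n-1)^{n-1}}{n^n\,c_\circ^{\,n-1}}\,X^n,\qquad X\ge0,\quad c_\circ>0,\quad n>1. \tag{23}
$$

Let $v=\lambda u$, so that $\mathcal L\le vh-c$ and $\Delta=v\ell=\lambda^2qu$. We consider four cases.

*Case 1: $q\ge1$.* Take $a=3/2$ and $\beta=3q/4$, so that $\kappa=\sqrt2$. We have $v\le\lambda\le\ell$. Put $\delta=1-v/\ell\in[0,1]$. Using (22), the inequality $2\cdot2.276/(1+\sqrt2)^6>0.0229$, and the fact that $\lambda\sqrt{3-2\lambda/\ell}$ increases for $\lambda\le\ell$, we get

$$
\mathcal R\ge0.0229\,v^2\lambda\sqrt{3-2\lambda/\ell}\ge0.0229\,v^3\sqrt{1+2\delta}.
$$

On the other hand,

$$
\mathcal L\le v/2-1+\delta(1-c)\le v/2-1+0.302\,\delta .
$$

By concavity it suffices to compare these bounds at $\delta=0$ and $\delta=1$. By (23) with $n=3$, we have $v/2-1\le v^3/54<0.0229v^3$ and $v/2-0.698\le0.0381v^3<0.0229\sqrt3\,v^3$.

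*Case 2: $1/4\le q<1$.* Take $a=3/2$ and $\beta=3/4$, so that $\kappa=\sqrt{2q}\in[1/\sqrt2,\sqrt2]$. On this interval $\kappa/(1+\kappa)^2$ is smallest at the two endpoints. By (22),

$$
\mathcal R\ge\frac{2.276\,\kappa^3}{\sqrt2\,(1+\kappa)^6}\,\ell v^2\ge0.0229\,\ell v^2 .
$$

By (21) and (23) with $n=2$, we have $\mathcal L\le v\sqrt\ell/4-0.698\le0.0224\,\ell v^2$.

*Case 3: $1/50\le q<1/4$.* Take $(a,\beta)=(2,3/4)$ if $q\ge1/8$, and $(a,\beta)=(3,2/3)$ otherwise. Then $0.3\le\kappa\le\sqrt{2/3}$. The unimodal function $\kappa/(1+\kappa)^3$ exceeds $0.1362$ at both ends of this interval. Hence

$$
\mathcal R\ge2.526\cdot0.1362^2\,\Delta^{3/2}\ge0.0468\,\Delta^{3/2}.
$$

By (21) and (23) with $n=3/2$, we have $\mathcal L\le0.217\Delta-0.698\le0.0466\,\Delta^{3/2}$.

*Case 4: $q<1/50$.* Take $a=3/(50q)$ and $\beta=2/3$, so that $\kappa=0.3$ and $\Phi\ge0.1365$. The function $\sqrt a\,C(a,\beta)$ is proportional to $(2-1/a)^{7/2}/[6+9(1-1/a)^2]$, which increases in $a$. Therefore $C(a,\beta)\ge2.542\sqrt{50q}$, and

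$$
\mathcal R\ge\lambda\ell^2u^{3/2}/3 .
$$

By (21) and the inequality of arithmetic and geometric means,

$$
\frac{\mathcal L}\lambda\le0.32\,u\ell-0.066\,u-0.024\le\frac{\ell^2u^{3/2}}3+0.0768\sqrt u-0.066\,u-0.024\le\frac{\ell^2u^{3/2}}3 .
$$

Thus $\mathcal L\le\mathcal R$ in all cases. □

*Proof of Theorem 1.* Dividing the data by $\sigma$, we may assume that $\sigma=1$. By (4), $R(O_1ZO_2^\top)=O_2R(Z)O_1^\top$ for orthogonal $O_1,O_2$. So an invertible $B$ may be assumed diagonal with positive entries.

Multiply (20) by $e^{-\ell/2}$ and take the expectation. The terms containing $F$ cancel by (12) with $f=e^{-\ell/2}F$. In view of Lemma 3, the expression in braces in (10) is therefore nonpositive.

Next, $H_{22}=1+\|D^{-1}(w_2,\dots,w_p)^\top\|^2$, and $D$ equals $\operatorname{diag}(b_2,\dots,b_p)$ plus white noise. Applying (9) in dimension $p-1$, we get $\mathbf E(1-1/H_{22})\le\sum_{k\ge2}b_k^{-2}$. Hence, by Lemma 2,

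$$
r_1\le\min\{\|B^{-1}\|_F^2,1\}.
$$

The same bound holds for every coordinate vector.

For any diagonal matrix $S$ with entries $\pm1$, the matrix $SZS$ has the same law as $Z$. So $\mathbf E(RB-I)^\top(RB-I)$ commutes with all such $S$ and is diagonal. Thus, for all $\theta$,

$$
\mathbf E\|RB\theta-\theta\|^2\le\min\{\|B^{-1}\|_F^2,1\}\,\|\theta\|^2 .
$$

By Bessel's inequality, $\|R\|_F^2\le\mathbf E_w\|x\|^2/(1+\|x\|^2)^2\le1/4$. Together with (9), this gives $\mathbf E\|R\|_F^2\le\min\{\|B^{-1}\|_F^2,1\}$. This proves the strong-minimax property and (5) for invertible $B$. Since $R$ is bounded, the risk is continuous in $B$, and (5) extends to singular matrices.

Finally, the problem does not change when $B,\epsilon,\sigma$ are multiplied by the same number. Hence the lower bound in (6) follows from Lemma 1. □

### 2.4. Exact Minimax Risk in High Dimension

Lemma 1 concerns small noise only. One might therefore expect that (5) can be improved when $\sigma\|B^{-1}\|_F$ is of order one. The next theorem shows that no improvement uniform in $p$ is possible. Define the minimax relative risk

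$$
r_p(t)=\inf_{\tilde\theta}\ \sup_{B:\ \sigma^2\|B^{-1}\|_F^2\le t}\ \sup_{\theta\in\mathbb R^p}\frac{\mathbf E\|\tilde\theta-\theta\|^2}{\|\theta\|^2+\epsilon^2/\sigma^2}.
$$

The infimum is taken over all estimates, which may be nonlinear in $y$ and may depend on $t$.

**Theorem 2.** *For any $t,\epsilon,\sigma>0$,*

$$
\sup_pr_p(t)=\lim_{p\to\infty}r_p(t)=\min(t,1).
$$

*Proof.* The upper bound $r_p(t)\le\min(t,1)$ is (5). For the lower bound, let $\sigma=1$ and $n=p-1$. Fix $0<t_\circ<t$ and put $\mu=(t-t_\circ)^{-1/2}$. Consider the prior

$$
B=\operatorname{diag}\big(\mu,\sqrt{n/t_\circ}\,I_n\big)O^\top,\qquad\theta=M\vartheta,\qquad\vartheta=Oe_1,
$$

where $O$ is a uniformly distributed orthogonal matrix. Then $\|B^{-1}\|_F^2=t$. Moreover, $B\theta=M\mu e_1$, so $y$ carries no information. Letting $M\to\infty$, we get

$$
r_p(t)\ge1-\mathbf E\|\mathbf E(\vartheta\mid Z)\|^2=1-\mathbf E\langle\vartheta,\vartheta'\rangle, \tag{24}
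$$

where $\vartheta,\vartheta'$ are two independent draws from the posterior given $Z$.

Let $X$ consist of the last $n$ rows of $Z$. Let $\lambda_j$ be the eigenvalues of $X^\top X/n$, and let $\vartheta_j$ be the coordinates of $\vartheta$ in its eigenbasis. The density of $X$ given $\vartheta$ is invariant under $(X,\vartheta)\to(O_1XO_2^\top,O_2\vartheta)$ for orthogonal $O_1,O_2$. Hence the law of $\vartheta$ given $X$ is invariant under a change of sign of any $\vartheta_j$.

We first remove the first row of $Z$, which is $\mathcal N(\mu\vartheta,I)$. Let $\mathbf P$ be the law of $(X,\vartheta,\vartheta')$ in (24), and let $\mathbf Q$ be the analogous law when the two draws are made given $X$ only. Denote by $\varphi_p$ the standard Gaussian density in $\mathbb R^p$. By the sign symmetry, the density of the first row given $X$ is

$$
f(v)=\varphi_p(v)e^{-\mu^2/2}\,\mathbf E[\cosh(\mu\langle v,\vartheta\rangle)\mid X]\ge\varphi_p(v)e^{-\mu^2/2}.
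$$

Therefore

$$
\frac{d\mathbf P}{d\mathbf Q}=\int\frac{\varphi_p(v-\mu\vartheta)\varphi_p(v-\mu\vartheta')}{f(v)}\,dv\le e^{3\mu^2/2}. \tag{25}
$$

Next consider the random probability measure $\Pi_n=\sum_j\vartheta_j^2\delta_{\lambda_j}$. Write $XO=(g,D)$, where $g$ is standard Gaussian and $D$ equals $\sqrt{n/t_\circ}\,I_n$ plus independent white noise. By the Schur complement formula, for $\operatorname{Im}\mathsf z>0$,

$$
\int\frac{\Pi_n(dv)}{v-\mathsf z}=-\frac1{\mathsf z\,[1+n^{-1}g^\top(DD^\top/n-\mathsf z)^{-1}g]}.
$$

We use the following special case of Theorem 1.1 in [4]: $n^{-1}\operatorname{tr}(DD^\top/n-\mathsf z)^{-1}$ converges almost surely to the Stieltjes transform $S(\mathsf z)$ of a nonrandom probability measure, and

$$
\frac1S=\frac1{t_\circ(1+S)}-\mathsf z(1+S).
$$

Given $D$, the normalized quadratic form in $g$ has variance at most $2/(n\operatorname{Im}^2\mathsf z)$, so it has the same limit in probability. Thus $\Pi_n$ converges weakly in probability to a probability measure $\Pi$ with the Stieltjes transform $-\omega(\mathsf z)/\mathsf z$, where $\omega=1/(1+S)$ solves

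$$
(1-\omega)(\omega^2/t_\circ-\mathsf z)=\omega^2 .
$$

The roots of this cubic are bounded when $\mathsf z$ is bounded, so $\Pi$ has no atoms outside $0$. As $\mathsf z\to0$, the roots tend to $0$ or to $1-t_\circ$. Hence $\Pi\{0\}\le(1-t_\circ)_+$.

Fix $\delta>0$. Under $\mathbf Q$, both $(X,\vartheta)$ and $(X,\vartheta')$ have the original law. By the Cauchy–Schwarz inequality,

$$
\sum_{\lambda_j\le\delta}\vartheta_j\vartheta_j'\le\Pi[0,\delta]+o_{\mathbf Q}(1).
$$

By the sign symmetry, and since $\Pi$ has no atoms in $[\delta,\infty)$,

$$
\mathbf E_{\mathbf Q}\Big(\sum_{\lambda_j>\delta}\vartheta_j\vartheta_j'\Big)^2=\mathbf E_{\mathbf Q}\sum_{\lambda_j>\delta}\vartheta_j^2\vartheta_j'^2\le\mathbf E\max_{\lambda_j>\delta}\vartheta_j^2\to0 .
$$

As $\delta$ is arbitrary, $\mathbf Q\{\langle\vartheta,\vartheta'\rangle>c\}\to0$ for every $c>(1-t_\circ)_+$. By (25) the same holds under $\mathbf P$. So (24) yields $\liminf_pr_p(t)\ge\min(t_\circ,1)$. Letting $t_\circ\uparrow t$, we finish the proof. □

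Thus the single estimate $\hat\theta$ is asymptotically minimax for all $t$. For $t\ge1$ no method is asymptotically better in this sense than $\tilde\theta=0$.

### 2.5. Applications

**Example 1 (the projection method).** Suppose that in (1) $\theta\in l_2$ and $B$ is a bounded operator on $l_2$. Let $B_W$ and $Z_W$ be the leading $W\times W$ blocks of $B$ and $Z$, and let $(\cdot)_{[W]}$ stand for the first $W$ coordinates of a vector. Assume only that $B_W$ is invertible, and let $\theta^W=B_W^{-1}(B\theta)_{[W]}$ be the noise-free Galerkin solution.

Since $y_{[W]}=B_W\theta^W+\epsilon\xi_{[W]}$, Theorem 1 applies to the estimate $\hat\theta^W=R(Z_W)y_{[W]}$, completed by zeros. It gives

$$
\mathbf E\|\hat\theta^W-\theta\|^2\le\sum_{k>W}\theta_k^2+\Big[\|\theta^W-\theta_{[W]}\|+\sqrt{\epsilon^2+\sigma^2\|\theta^W\|^2}\;\|B_W^{-1}\|_F\Big]^2 .
$$

This is the usual bound for a known operator with $\epsilon^2$ replaced by $\epsilon^2+\sigma^2\|\theta^W\|^2$. It requires no ellipticity condition, no restriction on the degree of ill-posedness, and no relation between $W$, $\epsilon$ and $\sigma$.

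If $B$ is known to be block diagonal with invertible blocks $B_{(j)}$, as in the spherical deconvolution problem [3], we invert the first $W$ blocks separately. The risk is then at most

$$
\sum_{j>W}\|\theta_{(j)}\|^2+\sum_{j\le W}\big(\epsilon^2+\sigma^2\|\theta_{(j)}\|^2\big)\|B_{(j)}^{-1}\|_F^2 .
$$

For blocks of size one this is the bound for the projection method obtained in [9].

**Example 2 (weak instruments).** Consider the Gaussian model with $p$ endogenous regressors and $p$ orthonormal instruments. Projecting the data onto the instruments, we get

$$
Z=B+V,\qquad y=B\theta+v .
$$

The rows of $(V,v)$ are independent $\mathcal N(0,\Omega)$, and $\Omega$ is a known positive definite matrix with blocks $\Omega_{ij}$. Put $\gamma=\Omega_{11}^{-1}\Omega_{12}$. The pair $(y-Z\gamma,\ Z\Omega_{11}^{-1/2})$ follows Model (1) with $\sigma=1$ and the parameter $\Omega_{11}^{1/2}(\theta-\gamma)$. Therefore the estimate

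$$
\hat\theta=\gamma+\Omega_{11}^{-1/2}R(Z\Omega_{11}^{-1/2})(y-Z\gamma)
$$

satisfies, for all invertible $B$ and all $\theta$,

$$
\mathbf E(\hat\theta-\theta)^\top\Omega_{11}(\hat\theta-\theta)\le\operatorname{tr}\big[\Omega_{11}\cdot\varsigma^2(B^\top B)^{-1}\big],
$$

where $\varsigma^2$ is the variance of the structural error $(v-V\theta)_1$. The matrix $\varsigma^2(B^\top B)^{-1}$ is the classical asymptotic covariance under strong instruments. So, for this loss, the accuracy predicted by the classical theory is attainable in finite samples, however weak the instruments are.
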